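# The Oracle Complexity of Convex Optimization with Gradient Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many first-order oracle calls are needed to minimize a convex function when an adaptive adversary may replace $k$ of the answers by arbitrary outliers. If $N$ calls are needed without outliers, then repeating every call gives a bound of order $(k+1)N$. We show that for smooth functions the two costs essentially add. A deterministic method needs $O(N+k)$ calls whenever $k\le N^{1-c}$ or $k\ge N^{1+c}$ for a fixed $c>0$, and $(N+k)N^{o(1)}$ calls for every $k$, while $2k+\Omega(N)$ calls are necessary. In particular, the accelerated rate $1/T^2$ survives $T^{0.99}$ outliers among $T$ calls. The same complexity bounds hold if the gradient is Hölder continuous with any positive exponent. They fail at exponent zero, where we show that the complexity is $\Theta(N+k\sqrt N)$.

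**Keywords.** Oracle complexity, acceleration, outliers, searching with lies

## 1 Introduction

Accelerated gradient methods minimize a smooth convex function to accuracy $O(1/T^2)$ with $T$ gradient evaluations, which is the best possible rate (Nemirovski and Yudin, 1983; Nesterov, 1983). They owe their speed to a momentum term that accumulates all past gradients. For the same reason they are regarded as fragile, because errors accumulate as well (Devolder et al., 2014). The theory of this phenomenon is mostly about errors that are frequent but small. Many failures are of the opposite kind: a hardware fault, an overflow or a compromised worker leaves most gradients intact and makes a few of them arbitrarily wrong.

We ask whether acceleration is compatible with such outliers. In our model an adversary sees every query and may answer up to $k$ of them in any way it likes. The learner is not told which answers were changed, and must still output an $\varepsilon$-optimal point.

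Let $N$ be the complexity without outliers. Taking the majority of $2k+1$ copies of every query solves the problem with $O((k+1)N)$ calls. This loses the optimal rate as soon as $k$ grows with $N$, and it gives no convergence at all if a constant fraction of the answers are outliers. Rechecking old gradients does not obviously help, since the adversary can defend a false gradient at the price of one outlier per sweep through the history. We are not aware of a method that is known to retain the optimal rate with a growing number of outliers.

In Section 3 we show that, for smooth functions and any parameter $M\ge2$,

$$
O\big(N^{1+C/\ln M}+Mk\big) \tag{1}
$$

calls suffice, where $C$ is a constant. We also prove a lower bound of $2k+\Omega(N)$. Tuning $M$ therefore determines the complexity up to a constant factor unless $k=N^{1\pm o(1)}$, and up to a factor $\exp(O(\sqrt{\ln N}))$ in that remaining window. The results hold for Hölder continuous gradients with any exponent $\nu\in(0,1]$, and the method extends to strongly convex and composite problems.

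In Section 4 we show that continuity of the gradient is essential. For non-smooth functions the complexity is

$$
\Theta\big(N+k\sqrt N\big), \tag{2}
$$

and in low dimension $d$ it is $\Theta(d\ln N+dk)$.

**Related Work.** Inexact acceleration has been analyzed for bounded or stochastic errors (d'Aspremont, 2008; Devolder et al., 2014; Cohen et al., 2018) and for errors relative to the gradient norm (Vasin et al., 2025; Vasin and Gasnikov, 2026). Sangsiri and Tao (2026) study query complexity under bounded adversarial perturbations. Jambulapati et al. (2021) accelerate regression on a contaminated data set, where robust mean estimation supplies gradients of bounded error. All of these works control the error of every call, so they do not cover our model.

Unbounded outliers have been studied in online convex optimization. Van Erven et al. (2021) show that filtering large gradients limits the extra regret to $O(k)$, and Zhang and Cutkosky (2025) treat unbounded domains. An additive $k$ in the regret becomes an error of $k/T$, and hence a cost of $k/\varepsilon$ calls. We use the first of these results for the upper bound in (2).

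Our model is a version of the Rényi–Ulam game of searching with lies (Rivest et al., 1980; Pelc, 2002). An additive cost is not automatic in such games: finding the largest of $n$ numbers with $k$ lies takes $(k+1)n-1$ comparisons (Ravikumar et al., 1987).

We borrow several tools. Our main loop is the accelerated proximal scheme of Monteiro and Svaiter (2013). Making a gradient small by repeated regularization is due to Allen-Zhu (2018); see also Lan et al. (2023). Our outermost loop is a variant of the backtracking walk of Feige et al. (1994). For linear systems, Bridges et al. (2012) wrap an unreliable inner solver in an outer iteration that is assumed to be reliable. Here no call is reliable. The new ingredient is to nest such loops and to protect each intermediate result by a vote whose length is proportional to the work that produced it.

**Outline.** Section 2 defines the model. Section 3 proves (1), works out examples and gives the lower bound. Section 4 treats non-smooth functions, and Section 5 discusses what remains open. The appendix contains the remaining proofs.

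## 2 Setting and Notation

All norms are Euclidean. Fix $\nu\in[0,1]$ and $H,R,\varepsilon>0$. The objective $f:\mathbb R^d\to\mathbb R$ is convex, has a minimizer $x^*$ with $\|x^*\|\le R$, and satisfies

$$
\|g-g'\|\le H\|x-x'\|^\nu\qquad\text{for all } x,x' \text{ and } g\in\partial f(x),\ g'\in\partial f(x'), \tag{3}
$$

where $0^0=1$. For $\nu=1$ this is $H$-smoothness, and for every $\nu>0$ it makes $f$ differentiable. For $\nu=0$ it implies that $f$ is $H$-Lipschitz, and $\nabla f(x)$ then denotes a fixed choice of subgradient.

The true answer to a query $x$ is $(f(x),\nabla f(x))$. Any other answer is an *outlier*. The adversary knows $f$, the learner and all queries up to and including the current one, and it may give at most $k$ outliers. The learner knows $\nu,H,R,\varepsilon$ and $k$, and must output $x$ with $f(x)-f(x^*)\le\varepsilon$.

Without outliers, the dimension-free complexity is of order

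$$
N=\big(HR^{1+\nu}/\varepsilon\big)^{2/(1+3\nu)}
$$

(Nemirovski and Nesterov, 1985). We assume $N\ge1$. Let $Q_\nu(N,k)$ be the least number of queries with which a deterministic learner can always succeed, in every dimension. By rescaling, it depends on $H,R,\varepsilon$ only through $N$.

## 3 Outliers for Smooth and Weakly Smooth Functions

### 3.1 Upper Bounds

Let $\nu\in(0,1]$. Our method recursively computes approximate proximal steps. A *task* is a tuple $(F,c,\lambda,\delta)$, where $F=f+q$ for a known convex quadratic $q$ (possibly zero), $c\in\mathbb R^d$ and $\lambda,\delta>0$. If $\nu=1$ we also allow $\delta=0$. A point $x$ *solves* the task if

$$
\langle\nabla F(x),c-x\rangle\ge\frac\lambda2\|\nabla F(x)\|^2-\delta. \tag{4}
$$

Write $\Phi(x)=F(x)+\|x-c\|^2/(2\lambda)$. Expanding the square shows that (4) is equivalent to

$$
\lambda^2\|\nabla\Phi(x)\|^2\le\|x-c\|^2+2\lambda\delta. \tag{5}
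$$

The *size* of the task is $s=(H^2\lambda^{1+\nu}\delta^{\nu-1})^{1/(1+3\nu)}$. We use the constants

$$
b=8^{1+1/\nu},\qquad a=64b^2,\qquad \beta=a^{2/(1+3\nu)}\ge512.
$$

Given an integer $M\ge2\beta^2$, the *weight* of a task of size $s$ is

$$
w(s)=(8s)^{1+\zeta},\qquad\text{where}\quad \zeta=\frac{\ln(2\beta)}{\ln(M/\beta)}\in(0,1].
$$

Algorithm 1 makes one attempt at a task. It calls $\mathrm{Solve}$, which repeats $\mathrm{Trial}$ on its argument until a trial succeeds, and then returns the output of that trial.

> **Algorithm 1:** $\mathrm{Trial}(F,c,\lambda,\delta)$, for a task of size $s$ with $F=f+q$
>
> 1. If $s\le1$, query $c$, call the reported gradient $\hat g$, and let $x$ minimize $\langle\hat g,x\rangle+q(x)+\|x-c\|^2/(2\lambda)$. Go to step 5.
> 2. Set $m=\min\{M,\lceil\beta s\rceil\}$, $\ \lambda'=a\lambda/m^2$, $\ \delta'=\delta/(am)$ and $y_0=z_0=c$.
> 3. For $t=1,\dots,m$:
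>    - $c_t=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}z_{t-1}$
>    - $(y_t,g_t)=\mathrm{Solve}(\Phi,c_t,\lambda',\delta')$
>    - $z_t=z_{t-1}-\frac{\lambda't}2g_t$
> 4. Let $x$ be the point returned by $\mathrm{Solve}\big(\Phi,y_m,\lambda/b,\delta/(8b)\big)$.
> 5. *Vote:* query $x$ a total of $\lceil w(s)\rceil$ times. Let $g$ be the most frequently reported gradient plus $\nabla q(x)$.
> 6. Output $(x,g)$. The trial *succeeds* if (4) holds with $g$ in place of $\nabla F(x)$, and *fails* otherwise.

**Theorem 1.** *For every $\nu\in(0,1]$ there is a constant $C\ge1$ such that*

$$
Q_\nu(N,k)\le C\big(N^{1+C/\ln M}+Mk\big)\qquad\text{for all } N\ge1,\ k\ge0,\ M\ge2.
$$

*The learner that achieves this does not use function values.*

The proof rests on two observations. First, condition (4) involves the gradient at a single point. Once that gradient has been confirmed, it no longer matters whether the answers that led to the point were true. Second, overturning a vote costs the adversary a number of outliers proportional to the weight of the task. This ruins only the enclosing trial, whose weight is at most $2M$ times larger, because that trial ends with a vote of its own. Each outlier therefore wastes $O(M)$ queries, however deep the recursion is. In return we lose a constant factor each time the size shrinks by a factor of order $M$, which accounts for the exponent $C/\ln M$.

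We first record how sizes evolve. Substituting into the definition shows that the tasks in step 3 have size $s'=\beta s/m$ and that the task in step 4 has size $s/8$. We always have $s'\ge1/2$. Moreover, $s'\le1$ if $m<M$, and $s'\le s/(2\beta)$ if $m=M$. So the recursion has finite depth. All our initial tasks will have size at least $1$, so every task has size at least $1/8$ and weight at least $1$. Since $(M/\beta)^{1+\zeta}=2M$,

$$
\frac{w(s)}{w(s')}\le2M\ \text{ with equality if } m=M,\qquad 8\le\frac{w(s)}{w(s/8)}\le64\le 2M. \tag{6}
$$

The *children* of a trial are the trials run directly by its calls to $\mathrm{Solve}$. A vote is *corrupted* if at least half of its answers are outliers. A trial is *spoiled* if one of the following happens:

- its own vote is corrupted;
- its query in step 1 is answered by an outlier;
- the vote of one of its successful children is corrupted.

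**Lemma 2 (Correctness).** *If a completed trial is not spoiled, then $g=\nabla F(x)$ and $x$ solves the task. In particular, the trial succeeds.*

*Proof.* The vote is not corrupted, so $g=\nabla F(x)$. It remains to prove (5).

Suppose $s\le1$, which means that $\lambda^2H^2\le(\lambda\delta)^{1-\nu}$. The optimality condition in step 1 gives $\nabla\Phi(x)=\nabla f(x)-\nabla f(c)$. By (3),

$$
\lambda^2\|\nabla\Phi(x)\|^2\le(\lambda\delta)^{1-\nu}\|x-c\|^{2\nu}\le\lambda\delta+\|x-c\|^2.
$$

Now suppose $s>1$. The successful children have uncorrupted votes, so each of them outputs the true gradient of $\Phi$ at a point that solves its task. The function $\Phi$ is $1/\lambda$-strongly convex. Let $u$ be its minimizer and let $D=\|c-u\|$.

Put $\alpha_t=\lambda't/2$ and $A_t=\lambda't(t+1)/4$. Then $A_t=A_{t-1}+\alpha_t$, $\ \alpha_t^2\le\lambda'A_t$ and $A_tc_t=A_{t-1}y_{t-1}+\alpha_tz_{t-1}$. By convexity,

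$$
\begin{aligned}
A_t\Phi(y_t)-A_{t-1}\Phi(y_{t-1})-\alpha_t\Phi(u)
&\le\langle g_t,A_ty_t-A_{t-1}y_{t-1}-\alpha_tu\rangle\\
&=A_t\langle g_t,y_t-c_t\rangle+\alpha_t\langle g_t,z_{t-1}-u\rangle.
\end{aligned}
$$

By (4), the first term is at most $A_t\delta'-\frac12\lambda'A_t\|g_t\|^2$. The second equals $\frac12\|z_{t-1}-u\|^2-\frac12\|z_t-u\|^2+\frac12\alpha_t^2\|g_t\|^2$. Summing over $t$ and using $A_m\ge a\lambda/4$ gives

$$
\Phi(y_m)-\Phi(u)\le\frac{D^2}{2A_m}+m\delta'\le\frac{2D^2}{a\lambda}+\frac\delta a.
$$

Strong convexity then yields $\|y_m-u\|^2\le(4D^2+2\lambda\delta)/a$.

Let $h=\nabla\Phi(x)$. Since $x$ solves the task in step 4 and $\langle h,x-u\rangle\ge0$,

$$
\frac\lambda{2b}\|h\|^2-\frac\delta{8b}\le\langle h,y_m-x\rangle\le\langle h,y_m-u\rangle\le\frac\lambda{4b}\|h\|^2+\frac b\lambda\|y_m-u\|^2.
$$

Rearranging and substituting $a=64b^2$, we find

$$
\lambda^2\|h\|^2\le4b^2\|y_m-u\|^2+\frac{\lambda\delta}2\le\frac{D^2}4+\lambda\delta.
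$$

Finally, strong convexity gives $\|x-u\|\le\lambda\|h\|$, so $D^2\le2\|x-c\|^2+2\lambda^2\|h\|^2$. Inserting this into the last display proves (5). ∎

Call a trial a *root* if it is not the child of another trial.

**Lemma 3 (Cost).** *Every trial terminates, and a spoiled trial of size $s$ contains at least $w(s)/(4M)$ outliers. Any $r$ root trials of size $s$ together make at most $6\beta\,(r\,w(s)+4Mk)$ queries.*

*Proof.* By Lemma 2, a trial without outliers succeeds. Each call to $\mathrm{Solve}$ thus runs at most $k+1$ trials, and termination follows by induction on the depth of the recursion.

Let $B(s)$ be the number of queries in a trial of size $s$ none of whose descendants fail. This number depends only on $s$. We show by induction that

$$
B(s)\le6\beta\,w(s). \tag{7}
$$

For $s\le1$ we have $B(s)=1+\lceil w(s)\rceil\le3w(s)$. For $s>1$, steps 4 and 5 cost at most $(6\beta/8+2)w(s)\le3\beta w(s)$, by (6). If $m=M$, then step 3 costs at most $6\beta Mw(s')=3\beta w(s)$. If $m<M$, then $s'\le1$, and step 3 costs at most

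$$
3m\,w(s')\le3\cdot8^{1+\zeta}ms'=3\cdot8^{1+\zeta}\beta s\le3\beta w(s).
$$

This proves (7).

Next, say that a trial is *responsible* for its own queries in steps 1 and 5 and for the votes of its successful children. A spoiled trial of size $s$ is responsible for at least $w(s)/(4M)$ outliers. Indeed, if its own vote is corrupted, that vote contains at least $w(s)/2$ outliers. An outlier in step 1 is enough because then $w(s)\le64$. A corrupted vote of a child contains at least $w(s)/(4M)$ outliers, by (6).

Distinct failed trials are responsible for disjoint sets of queries, since a successful child is not itself failed and has only one parent. Every failed trial is spoiled. Hence the total weight of all failed trials is at most $4Mk$.

Now take any trial that is a root or has failed, and prune its recursion tree by deleting every failed proper descendant together with its subtree. If the trial has size $\sigma$, the pruned tree contains exactly $B(\sigma)$ queries. Every query belongs to exactly one of these pruned trees. Summing (7) over them completes the proof. ∎

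The adversary can still corrupt the vote of a root. We deal with this by maintaining a stack of *entries*, each of which is either valid or invalid. The bottom entry has depth $0$ and is valid. In each *round* the learner uses the top entry to propose a new entry, and obtains a verdict on the proposal. If the verdict is positive, it pushes the proposal. Otherwise it pops the top entry, unless that is the bottom one. When the top entry has depth at least $n$, where $n\ge1$ is a parameter, the proposal is a copy of it, and is valid exactly when the original is.

A round is *sound* if its verdict is correct and, in case the top entry is valid, the proposal is valid too.

**Lemma 4 (Backtracking).** *If at most $\ell$ rounds are unsound, then after $n+2\ell$ or more rounds the top entry is valid and has depth at least $n$.*

*Proof.* Let $\Pi$ be the number of valid entries minus the number of invalid entries, not counting the bottom one. A sound round either pushes a valid entry or pops an invalid one, so it increases $\Pi$ by one. Any other round decreases $\Pi$ by at most one. Thus $\Pi\ge n$ after $n+2\ell$ or more rounds, and some entry of depth at least $n$ is valid. All entries of depth at least $n$ are copies of each other. ∎

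*Proof of Theorem 1.* By enlarging $C$, we may assume that $M$ is an integer with $M\ge2\beta^2$. Consider the task $(f,0,\lambda,\delta)$ with $\lambda=R^2/\varepsilon$ and $\delta=\varepsilon/2$. Its size $s$ lies in $[N,2N]$. If $x$ solves it and $g=\nabla f(x)$, then

$$
f(x)-f(x^*)\le\langle g,x-x^*\rangle\le\delta-\frac\lambda2\|g\|^2+R\|g\|\le\delta+\frac{R^2}{2\lambda}=\varepsilon. \tag{8}
$$

Apply Lemma 4 with $n=1$, where an entry of positive depth is valid if it solves this task. A round that starts at depth $0$ runs a root trial, proposes its point, and gives a positive verdict if the trial succeeds. Any other round only performs steps 5 and 6 on the top entry.

By Lemmas 2 and 3, every unsound round contains at least $w(s)/(4M)$ outliers. We may therefore take $\ell=\lfloor4Mk/w(s)\rfloor$. By Lemma 3, the number of queries in $n+2\ell$ rounds is at most

$$
6\beta\big((n+2\ell)w(s)+4Mk\big)\le6\beta\big(n\,w(s)+12Mk\big). \tag{9}
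$$

The theorem follows because $w(s)\le256N^{1+\zeta}$ and $\zeta\le2\ln(2\beta)/\ln M$. ∎

The learner uses $k$ only to decide when to stop. If it is run indefinitely without knowing $k$, then its top entry is $\varepsilon$-optimal at all times after the number of queries in (9).

The method also applies to $f+\psi$, where $\psi$ is a known proper closed convex function, such as a constraint or an $\ell_1$-penalty, and $R$ bounds the norm of a minimizer of the sum. We include $\psi$ in the minimization in step 1. The optimality condition then provides an exact subgradient of $\psi$ at $x$, whatever the oracle answered. This subgradient is passed along with $x$ and added to $g$ in step 5. The proofs are unchanged, with these subgradients in place of $\nabla F$ and $\nabla\Phi$.

#### 3.1.1 Examples

The first consequence of Theorem 1 comes from tuning $M$.

**Corollary 5 (Additive Cost).** *Fix $\nu\in(0,1]$ and $c>0$. If $k\le N^{1-c}$ or $k\ge N^{1+c}$, then $Q_\nu(N,k)=O(N+k)$. For all $k$ and all $N\ge2$,*

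$$
Q_\nu(N,k)\le(N+k)\,e^{O(\sqrt{\ln N})}.
$$

*Proof.* Take $M=\max\{2,N^c\}$, $M=\max\{2,e^{C/c}\}$ and $M=2e^{\sqrt{\ln N}}$, respectively. ∎

The next three corollaries concern $\nu=1$ and are proved in Appendix A. We begin by restating the result as a convergence rate.

**Corollary 6 (Accelerated Rate).** *There are universal constants $C',p_0>0$ such that, for $1\le k\le p_0T$, a learner with $T$ queries can guarantee*

$$
f(x)-f(x^*)\le C'HR^2\,T^{-2+C'/\ln(T/k)}.
$$

Thus the rate is $O(HR^2/T^2)$ for $k\le T^{1-c}$, and its exponent tends to $-2$ whenever $k=o(T)$. In comparison, repeating the queries of an accelerated method gives $O(HR^2k^2/T^2)$.

**Corollary 7 (Strongly Convex Functions).** *Let $f$ be $H$-smooth and $\mu$-strongly convex, let $\kappa=H/\mu$, and let $\varepsilon\le\mu R^2/4$. For a universal constant $C'$ and every $M\ge2$, it suffices to make*

$$
C'\Big(\kappa^{1/2+C'/\ln M}\ln\frac{\mu R^2}\varepsilon+Mk\Big)
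$$

*queries.*

When outliers dominate the cost, we can also identify the leading constant.

**Corollary 8 (Many Outliers).** $Q_1(N,k)\le2k+O\big(N^2\ln(2N)\big)$.

### 3.2 Lower Bounds

The next bound shows that Corollary 5 is tight up to the stated factors, and that the coefficient $2$ in Corollary 8 is exact. It adds a final ambiguous step to the classical smoothed maximum construction (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015).

**Theorem 9.** *For all $\nu\in[0,1]$, $N>1296$ and $k\ge0$, we have $Q_\nu(N,k)\ge2k+N/1296-1$.*

*Proof.* Let $n=\lceil N/1296\rceil-1$, $d=2n$ and $\eta=R/(6n^{3/2})$. For a convex $1$-Lipschitz function $h$, define

$$
\tilde h(x)=\frac{H\eta^\nu}2\min_y\Big\{h(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.
$$

The minimum is the Moreau envelope of $h$. It is attained within distance $\eta$ of $x$, and it lies in $[h(x)-\eta/2,h(x)]$. Its gradient has norm at most $1$ and is $1/\eta$-Lipschitz. Since $\min\{2,r\}\le2r^\nu$ for $r\ge0$, the function $\tilde h$ satisfies (3).

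Consider a learner that makes $n-1+2k$ queries $x_1,x_2,\dots$. For $t<n$, choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t$ and to $v_1,\dots,v_{t-1}$, and answer according to $\tilde h_t$, where

$$
h_t(x)=\max\Big\{-\frac R{\sqrt n},\ \max_{i\le t}\big(\langle v_i,x\rangle-3i\eta\big)\Big\}.
$$

Then choose a unit vector $v_n$ orthogonal to all these queries and vectors. Let $h^\pm$ be $h_n$ with $\pm v_n$ in place of $v_n$. For $t<n$, piece $t$ exceeds every later piece within distance $\eta$ of $x_t$. So all answers so far are true for both $\tilde h^+$ and $\tilde h^-$.

Answer the next $k$ queries according to $\tilde h^+$ and the last $k$ according to $\tilde h^-$. Each of the two functions explains the answers with at most $k$ outliers.

Let $x$ be the output, and choose the sign for which $\pm\langle v_n,x\rangle\ge0$. Then $h^\pm(x)\ge-3n\eta=-R/(2\sqrt n)$. On the other hand, $h^\pm$ and its envelope attain their minimum $-R/\sqrt n$ at the point $-R(v_1+\dots+v_{n-1}\pm v_n)/\sqrt n$, which has norm $R$. The error is therefore at least

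$$
\frac{H\eta^\nu}2\cdot\frac R{3\sqrt n}\ge\frac\varepsilon{36}\Big(\frac Nn\Big)^{(1+3\nu)/2}>\varepsilon.
$$

Hence $Q_\nu(N,k)\ge n+2k$. ∎

## 4 Outliers for Non-smooth Functions

For $\nu=0$ a single subgradient need not certify progress. A certificate may have to combine many answers, and the adversary needs to falsify only one of them. This changes the complexity.

**Theorem 10.** *Let $\nu=0$, and let $m$ be an integer with $3\le m\le d$ and $m<\sqrt N/2$. Any learner that succeeds with probability at least $2/3$, even a randomized one, needs $(k+1)m/3$ queries. Moreover, as $N\to\infty$ and uniformly in $k$,*

$$
Q_0(N,k)=\Theta\big(N+k\sqrt N\big).
$$

*Proof.* Let $e_1,\dots,e_m$ be orthonormal and put $v_j=e_j-\frac1m\sum_{i=1}^me_i$. These vectors have norm at most $1$ and sum to zero. Define

$$
f_0(x)=\frac H2\max_j\langle v_j,x\rangle\ge0,\qquad f_i(x)=\frac H2\max\Big\{-\frac Rm,\ \max_{j\ne i}\langle v_j,x\rangle\Big\}\quad(i=1,\dots,m).
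$$

Each $f_i$ with $i\ge1$ satisfies (3) and attains its minimum $-HR/(2m)<-\varepsilon$ at $Re_i$.

Let $j(x)$ be the first index that attains the maximum in $f_0(x)$. The answer $(f_0(x),\frac H2v_{j(x)})$ consists of the value and a subgradient of $f_i$ for every $i\ne j(x)$, and we let the true oracle of $f_i$ return it in that case. The adversary gives this answer to all queries for as long as its budget allows.

Fix the learner's random seed, and run it for $T$ queries against these answers, with output $x$. At most $T/(k+1)$ indices occur more than $k$ times among $j(x_1),\dots,j(x_T)$. For any other index $i\ne j(x)$, the same run takes place on $f_i$, and it fails because $f_i(x)\ge0$. For uniformly random $i$, the success probability is therefore at most $(T/(k+1)+1)/m$. This is at least $2/3$ only if $T\ge(k+1)m/3$. Together with Theorem 9, we obtain $Q_0(N,k)=\Omega(N+k\sqrt N)$.

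For the upper bound we use Corollary 2 of van Erven et al. (2021). On a convex domain of diameter $D$, their online algorithm guarantees

$$
\sum_{t\in S}\langle g_t,x_t-u\rangle\le2D\max_{t\in S}\|g_t\|\,\big(\sqrt T+2k+\sqrt k+2\big)
$$

for all vectors $g_1,\dots,g_T$, all $u$ in the domain and all sets $S$ of at least $T-k$ rounds. Run it on the ball of radius $R$ with the reported subgradients, and let $S$ be the rounds with true answers. In each remaining round, $f(x_t)-f(x^*)\le2HR$. By convexity, the average iterate has error at most $HR(4\sqrt T+14k+8)/T$. This is at most $\varepsilon$ for some $T=O(N+k\sqrt N)$. ∎

The same construction is tight in low dimension. The proof is in Appendix B.

**Theorem 11 (Fixed Dimension).** *For $\nu=0$ and $3\le d<\sqrt N/2$, the deterministic complexity in dimension $d$ is $\Theta(d\ln N+dk)$.*

The term $k\sqrt N$ disappears under very weak smoothness. Suppose that $f$ satisfies (3) with $\nu=0$, let $N=(HR/\varepsilon)^2$, and suppose that $f$ is also $L$-smooth with $LR^2/\varepsilon\le N^p$. Here $p$ is any fixed number, so $L$ may be far too large to be useful for acceleration. Then (3) holds for every exponent $\nu$ with constant $H^{1-\nu}L^\nu$, and the corresponding outlier-free complexity is at most $N^{1+2p\nu}$. Applying Theorem 1 with small $\nu$ and large $M$ shows that $O(N^{1+c}+k)$ queries suffice for any fixed $c>0$.

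## 5 Conclusion and Future Work

Adversarial outliers have an essentially additive cost whenever the gradient is Hölder continuous, and acceleration survives them. For non-smooth functions each outlier costs of order $\min\{d,HR/\varepsilon\}$ queries.

Our bounds for $\nu>0$ leave a factor $e^{O(\sqrt{\ln N})}$ undetermined when $k=N^{1\pm o(1)}$. In particular, we do not know whether the exact rate $1/T^2$ is attainable when a small constant fraction of the answers are outliers. Our constants are large and grow rapidly as $\nu\to0$, so a practical version of the method would need a sharper analysis. It would also be useful to adapt to unknown $\nu$ and $H$, and to allow stochastic noise in the answers that are not outliers.

## A Proofs for the Examples in Section 3

*Proof of Corollary 6.* Let $C$ be the constant of Theorem 1 for $\nu=1$, and let $p_0=1/(4C^2)$. Take $M=T/(2Ck)$, which satisfies $M\ge\sqrt{T/k}\ge2$. Put $\theta=C/\ln M\le2C/\ln(T/k)$ and $N=(T/(2C))^{1/(1+\theta)}\ge1$. Then the bound of Theorem 1 equals $T$. Since $1/(1+\theta)\ge1-\theta$, the accuracy is

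$$
\varepsilon=\frac{HR^2}{N^2}\le4C^2HR^2\,T^{-2+2\theta}.\qquad∎
$$

*Proof of Corollary 7.* Use Lemma 4 with bottom entry $0$ and $n=\lceil\log_4(\mu R^2/\varepsilon)\rceil$. An entry $x$ of depth $i\in\{1,\dots,n\}$ is valid if $\|\nabla f(x)\|\le\mu R2^{-i}$. By strong convexity, a valid entry of depth $i\le n$ satisfies $\|x-x^*\|\le R2^{-i}$, and a valid entry of depth $n$ has error at most $\|\nabla f(x)\|^2/(2\mu)\le\varepsilon$.

When the top entry $c$ has depth less than $n$, run a root trial on $(f,c,4/\mu,0)$, which has size $s=2\sqrt\kappa$. Otherwise only hold a vote of length $\lceil w(s)\rceil$. In both cases, base the verdict on the norm of the voted gradient. If $x$ solves the task, then

$$
\frac2\mu\|\nabla f(x)\|^2\le\langle\nabla f(x),c-x\rangle\le\langle\nabla f(x),c-x^*\rangle,
$$

so $\|\nabla f(x)\|\le\mu\|c-x^*\|/2$. Hence a round is sound unless its trial is spoiled or its vote is corrupted. The bound (9) applies as before, and gives the result. ∎

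*Proof of Corollary 8.* Let $\lambda=R^2/\varepsilon$, so that $H\lambda=N^2$, and let $\Phi(x)=f(x)+\|x\|^2/(2\lambda)$. The map $x\mapsto x-\nabla\Phi(x)/(H+1/\lambda)$ is a contraction with factor $\rho=1-1/(1+N^2)$. Applying this to a point and its image shows that one step reduces $\|\nabla\Phi\|$ by the factor $\rho$. Also $\|\nabla\Phi(0)\|\le HR$.

Use Lemma 4 with an empty bottom entry. Any other entry is a point together with a reported gradient. At depth $i\le n$, it is valid if this gradient is true and $\|\nabla\Phi(x)\|\le HR\rho^{i-1}$.

A round that starts at depth $0$ queries the origin. A round that starts at a depth between $1$ and $n-1$ takes one gradient step using the stored gradient and queries the new point. In both cases the verdict is positive if the answer meets the required bound. A round that starts at depth $n$ or more queries the top point again and compares the answer with the stored gradient.

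Each round makes one query and is sound unless the answer is an outlier. So $n+2k$ queries suffice to reach a valid entry of depth at least $n$. For $n=1+\lceil2(1+N^2)\ln N\rceil$, such an entry has $\lambda\|\nabla\Phi(x)\|\le R$. This implies (5) with $c=0$ and $\delta=\varepsilon/2$, and (8) completes the proof. ∎

## B Proof of Theorem 11

The lower bound follows from Theorem 10 with $m=d$ and the classical outlier-free bound $\Omega(d\ln(N/d))$ of Nemirovski and Yudin (1983), since $N/d\ge\sqrt N$.

For the upper bound we use the following properties of the cutting plane method of Vaidya (1996); see also Bubeck (2015, Section 2.3). Start it from a regular simplex circumscribed about the ball of radius $2R$ around the origin. In each step it names a point $x$ and receives a nonzero vector $g$. It maintains a polytope defined by $O(d)$ halfspaces. Each of these either comes from the initial simplex or contains $\{y:\langle g,y-x\rangle\le0\}$ for one of the earlier pairs $(x,g)$. Whatever vectors the method receives, after $O(d\ln(dR/r))$ steps the polytope has smaller volume than a ball of radius $r\le R$.

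Take $r=\varepsilon/H$, so that the number of steps is $O(d\ln N)$. We feed the method the reported subgradients, replacing a zero vector by an arbitrary nonzero one. An entry of the stack consists of a state of the method, together with the query and the answer behind each of its current cuts. The entry is valid if these $O(d)$ answers are true.

A round advances the top entry by $d$ steps, or copies it if its depth is at least $n$. It then repeats the stored queries of the proposal, and gives a positive verdict if all answers agree with the stored ones. Each round costs $O(d)$ queries and is sound if it contains no outlier. By Lemma 4 with $n=O(\ln N)$ and $\ell=k$, we obtain a valid final state after $O(d\ln N+dk)$ queries.

The ball of radius $r$ around $x^*$ lies in the initial simplex but cannot be contained in the final polytope. So some stored cut, made at a point $x$, excludes a point $y$ of this ball. Either $\nabla f(x)=0$ and $x$ is optimal, or $\langle\nabla f(x),y-x\rangle>0$ and

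$$
f(x)<f(y)\le f(x^*)+Hr=f(x^*)+\varepsilon.
$$

All stored function values are true, so the stored point with the smallest value is $\varepsilon$-optimal. ∎
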